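\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator\OPT{OPT}
\DeclareMathOperator\ALG{ALG}
\DeclareMathOperator\LQD{LQD}
\newcommand\Q[1]{\mathcal{Q}^{(#1)}}

\title{A Simple General Lower Bound for the Shared Memory Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online buffer management in a shared memory switch with uniform packets and push-out. Bochkov, Davydow, Gaevoy, and Nikolenko proved that when the buffer size and the number of queues are unrestricted, no deterministic online algorithm has competitive ratio below $\sqrt2$, even if it may store fractions of packets. We give a short proof of this theorem that yields the larger constant $1/\ln 2>1.4426$. The online side of the proof is the pigeonhole principle, and the offline side is one integral. A second estimate on the same family of instances raises the bound to $1.5422$, also for randomized algorithms against an oblivious adversary. This improves the previous lower bound of $1.4692\ldots$ for the Longest Queue Drop (LQD) policy as well. Our constants are approached as the buffer size and then the number of queues tend to infinity.
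\end{abstract}

\section{Introduction}\label{sec:intro}

In a shared memory switch, $N$ output queues draw on one buffer that holds $B$ packets. Every nonempty queue sends one packet per time slot, so a buffer management policy should divide the memory in a way that keeps many queues busy. The best division depends on which queues are about to stop receiving traffic, and an online policy does not know this. Competitive analysis measures the resulting loss by the worst-case ratio between the throughput of an optimal clairvoyant algorithm and that of the policy.

Hahne, Kesselman, and Mansour~\cite{HKM01,AKM08} began the competitive analysis of this model. They placed the ratio of the Longest Queue Drop policy ($\LQD$) between $\sqrt2$ and $2$, and gave a lower bound of $4/3$ for all deterministic online algorithms. The main theorem of Bochkov, Davydow, Gaevoy, and Nikolenko~\cite[Section~7]{BDGN19} raises this general bound to $\sqrt2$ and allows the algorithm to store fractional packets. To our knowledge, it has been neither improved nor simplified since.

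Their proof uses a stationary instance in which one queue stops receiving packets and another one starts in every slot. It has three parts. First, the behaviour of $\LQD$ and of its fractional version on the instance is computed. Second, an arbitrary online algorithm is brought into a normal form. Third, an exchange argument shows that no algorithm in this form beats fractional $\LQD$.

In this work, we change the instance so that none of these parts is needed. All queues start together, and for a suitable $C$ the adversary cuts off the shortest of the $j$ remaining queues at time about $C/j$. That queue holds at most $B/j$ packets, so the online algorithm sends at most $(C+B)/j$ packets from it in total. A clairvoyant algorithm can send about $2C/j$ packets from it, and doing this for all $j$ at once takes a buffer of only $B\approx(2\ln2-1)C$. The ratio is therefore about
\[
\frac{2C}{C+B}\approx\frac1{\ln 2}=1.4426\ldots>\sqrt2 .
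\]
Theorem~\ref{thm:main} makes this calculation rigorous and is a complete proof of the theorem of~\cite{BDGN19}.

The calculation ignores the memory that the online algorithm spends on queues already cut off. Counting it gives a lower bound of $1.5422$ (Theorem~\ref{thm:strong}), which is not needed for the simplified proof. Like the earlier bounds, both results concern the worst case over all $N$ and $B$. Our estimates converge only logarithmically in $N$, and we claim no improvement for switches of moderate size.

Section~\ref{sec:related} reviews earlier work and the ideas we take from it. Section~\ref{sec:model} defines the model and the hard instances. Section~\ref{sec:simple} contains the simplified proof, Section~\ref{sec:strong} proves the stronger bound, and Section~\ref{sec:concl} concludes.

\section{Related work}\label{sec:related}

Recent progress on this model has concerned $\LQD$. Computer-assisted lower bounds of $1.44546086$ and $1.46929591$ were obtained in~\cite{BDGN19} and by Davydow and Nikolenko~\cite{DN26}, respectively. Antoniadis, Englert, Matsakis, and Vesel\'y~\cite{AEMV24} gave the first constant upper bound below $2$. After a repair and an improvement in~\cite{DN26}, the revised version of their paper proves $1.6748$. A claim that $\LQD$ is $1.5$-competitive~\cite{M12} was withdrawn. Without push-out, no deterministic online algorithm has a constant ratio~\cite{KM04}. Other buffering architectures are surveyed in~\cite{G10}.

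Several of our ingredients appear in~\cite{BDGN19}, which in turn builds on~\cite{HKM01,AKM08}. These are flooding the live queues, killing the shortest one, and the offline strategy of stocking a queue only in its last slot of arrivals. Batches of queues that start together are used in~\cite{BDGN19,DN26}, and the numerically optimized instances of~\cite{DN26} kill a sizeable part of each batch very early. Inequality~\eqref{eq:memory} below is a version of the memory constraint in the linear program of~\cite[Section~8]{BDGN19}, where it is also remarked that such a program can recover $\sqrt2$. Our contribution is the schedule of deaths $C/j$ and its analysis.

Adversaries that discard one candidate at a time and lead to harmonic sums are familiar from the $e/(e-1)$ bounds for online matching~\cite{KVV90} and for switches with separate buffers~\cite{AS05,B10}. Handling randomized algorithms through their expected state is also a standard device. No result from any of these papers is used in our proofs.

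\section{Model description}\label{sec:model}

\subsection{Basic model and fractional packets}

We use the model of~\cite{BDGN19}. The switch has $N$ queues and an initially empty buffer of integer size $B$. Each time slot $t=1,2,\ldots$ has two phases:
\begin{enumerate}
\item[(1)] in the \emph{arrival} phase, up to $B$ identical packets arrive for each queue; the algorithm may accept any of them and push out any stored packets, provided that the queue lengths then sum to at most $B$;
\item[(2)] in the \emph{transmission} phase, a queue of length $\ell$ transmits $\min(\ell,1)$ packets.
\end{enumerate}
Queue lengths are integers in the basic model. With \emph{fractional packets} they may be arbitrary nonnegative reals. We allow online algorithms to use fractional packets, while our offline algorithms use only whole ones. Our bounds thus hold in both models.

An \emph{instance} $\tau$ is a finite sequence of arrivals. We write $\ALG(\tau)$ for the total amount that an algorithm $\ALG$ transmits on $\tau$, including the final draining of the buffer, and $\OPT(\tau)$ for the offline optimum. An \emph{online} algorithm knows $N$ and $B$ but not future arrivals. Its \emph{competitive ratio} is the supremum of $\OPT(\tau)/\ALG(\tau)$ over all $N$, $B$, and $\tau$. For a randomized algorithm, $\ALG(\tau)$ denotes the expectation, and $\tau$ may not depend on the random choices (the adversary is \emph{oblivious}).

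We put $H_N=\sum_{j=1}^N1/j$ and $y^+=\max(y,0)$.

\subsection{Structure of hard instances}

\begin{definition}\label{def:hard}
Fix a deterministic online algorithm $\ALG$ and a real number $C>0$, and let $t_j=\lceil C/j\rceil$, so that $t_N\le\dots\le t_1$. The instance $\tau_C$ is built as follows. Initially all $N$ queues are \emph{live}, and every live queue receives $B$ packets in every slot. For $j=N,N-1,\ldots,1$ in this order, right after the arrival phase of slot $t_j$, the adversary \emph{kills} a shortest one of the $j$ live queues of $\ALG$. This queue is named $\Q j$ and receives no further packets.
\end{definition}

If several $t_j$ coincide, the corresponding queues are killed one after another in that slot. Since $\ALG$ is deterministic and online, $\tau_C$ is a well-defined finite instance. In it, $\Q j$ receives $B$ packets in each of the slots $1,\ldots,t_j$ and nothing afterwards.

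\section{Simplified general lower bound}\label{sec:simple}

\begin{theorem}\label{thm:main}
Let $\alpha<1/\ln2$. For every sufficiently large $N$ and every $B$ sufficiently large in terms of $N$, each deterministic online algorithm $\ALG$, with or without fractional packets, has an instance $\tau$ with $\OPT(\tau)>\alpha\ALG(\tau)$.
\end{theorem}

\begin{proof}
Let $B>N$, define $C$ by $B=N+(2\ln2-1)C$, and take $\tau=\tau_C$.

\begin{lemma}\label{lem:online}
$\ALG$ transmits at most $(C+B)/j$ packets from $\Q j$. Hence $\ALG(\tau)\le(C+B)H_N$.
\end{lemma}
\begin{proof}
Before slot $t_j$, the queue transmits at most $t_j-1<C/j$ packets. From slot $t_j$ on, it can transmit only what it holds when it is killed. This is at most $B/j$, because it is then the shortest of $j$ queues.
\end{proof}

\begin{lemma}\label{lem:offline}
$\OPT(\tau)\ge2C(H_N-1)-N$.
\end{lemma}
\begin{proof}
We let $\Q j$ transmit in every slot $s\le2C/(j+1)$. The packet due in slot $s$ is accepted in slot $\min(s,t_j)$, and nothing else is accepted.

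Consider the buffer after the arrival phase of a slot $t$. At most $N$ packets are due in slot $t$ itself. Packets due later are present in $\Q j$ only if $t_j\le t$, that is, $j\ge C/t$. Since $(2C/u-t)^+$ is nonincreasing in $u$, the total number of these packets is at most
\[
\sum_{j\ge C/t}\Bigl(\frac{2C}{j+1}-t\Bigr)^{+}
\le\int_{C/t}^{2C/t}\Bigl(\frac{2C}{u}-t\Bigr)\,du=(2\ln2-1)C=B-N .
\]
So the buffer never holds more than $B$ packets. In particular, the $B$ arrivals per live queue always suffice, and the schedule is feasible. It transmits $\sum_{j=1}^N\lfloor2C/(j+1)\rfloor\ge2C(H_N-1)-N$ packets.
\end{proof}

For fixed $N$ and $B\to\infty$ we have $(C+B)/C\to2\ln2$, so the quotient of the two bounds satisfies
\[
\frac{2C(H_N-1)-N}{(C+B)H_N}\;\longrightarrow\;\frac1{\ln2}\Bigl(1-\frac1{H_N}\Bigr).
\]
This limit exceeds $\alpha$ for all large $N$, because $H_N\to\infty$.
\end{proof}

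Since $1/\ln2>1.44>\sqrt2$, we obtain the main theorem of~\cite{BDGN19}.

\begin{corollary}
Every deterministic online algorithm has competitive ratio at least $\sqrt2$, both in the basic model and with fractional packets.
\end{corollary}

The bound also holds if the definition of competitiveness allows an additive constant, even one depending on $N$ and $B$. Indeed, the adversary can wait $B$ slots for the buffers to empty and then repeat the construction on the same queues. Both lemmas apply to each repetition. The same remark applies to the next theorem.

\section{Improved bound for deterministic and randomized algorithms}\label{sec:strong}

Lemma~\ref{lem:online} lets the live queues use the whole buffer. In fact, packets that are still to be transmitted from killed queues occupy part of it. We now take them into account.

\begin{theorem}\label{thm:strong}
Let $x\ge1$ and $\alpha<(1+\ln x)/\ln(1+x)$. For every sufficiently large $N$ and every $B$ sufficiently large in terms of $N$, each online algorithm $\ALG$ has an instance $\tau$ with $\OPT(\tau)>\alpha\ALG(\tau)$. The algorithm may use fractional packets and may be randomized, with an oblivious adversary.
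\end{theorem}

\begin{proof}
Put $p=1+x$ and $\gamma=p\ln p-x>0$. Let $B>N$, define $C$ by $B=N+\gamma C$, and take $\tau=\tau_C$. First assume that $\ALG$ is deterministic.

Offline, we use the schedule of Lemma~\ref{lem:offline} with $pC/(j+1)$ in place of $2C/(j+1)$. In slot $t$, the number of stored packets due later is now at most
\[
\int_{C/t}^{pC/t}\Bigl(\frac{pC}{u}-t\Bigr)\,du=\gamma C=B-N .
\]
The schedule is thus feasible, and
\begin{equation}\label{eq:opt}
\OPT(\tau)\ge pC(H_N-1)-N .
\end{equation}

Let $z_i$ be the total amount that $\ALG$ transmits from $\Q i$. The proof of Lemma~\ref{lem:online} does not depend on the value of $C$, so $z_i\le(C+B)/i$.

Fix $j$, and let $\ell_i$ be the length of $\Q i$ at the moment when $\Q j$ is killed. If $i\ge j$, then $\Q i$ has transmitted less than $C/j$ so far and receives nothing more, so $\ell_i\ge z_i-C/j$. If $i<j$, then $\Q i$ is still live, so $\ell_i\ge\ell_j\ge z_j-C/j$. We add these inequalities over the at most $xj$ indices $i\le\min(xj,N)$ and use $\sum_i\ell_i\le B$. This gives
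\begin{equation}\label{eq:memory}
jz_j+\sum_{j<i\le\min(xj,N)}z_i\;\le\;B+xC .
\end{equation}
Divide~\eqref{eq:memory} by $j$ and sum over $j=1,\ldots,N$. The coefficient of $z_i$ on the left is
\[
1+\sum_{j=\lceil i/x\rceil}^{i-1}\frac1j\;\ge\;1+\ln\frac{i}{i/x+1}\;\ge\;1+\ln x-\frac xi .
\]
Since $\sum_i z_i/i\le(C+B)\sum_i i^{-2}\le2(C+B)$, it follows that
\begin{equation}\label{eq:alg}
(1+\ln x)\ALG(\tau)\le(B+xC)H_N+2x(C+B).
\end{equation}
For fixed $N$ and $B\to\infty$ we have $B/C\to\gamma$, and $\gamma+x=p\ln p$. The lower bound on $\OPT(\tau)/\ALG(\tau)$ given by~\eqref{eq:opt} and~\eqref{eq:alg} therefore tends to
\[
\frac{(1+\ln x)\,p\,(H_N-1)}{(p\ln p)H_N+2x(1+\gamma)} .
\]
As $N\to\infty$, this tends to $(1+\ln x)/\ln p>\alpha$.

If $\ALG$ is randomized, the adversary in Definition~\ref{def:hard} kills a live queue of least \emph{expected} length. These expectations are determined by the arrivals fixed so far, so the instance does not depend on the random choices. Let $z_i$ and $\ell_i$ now denote expectations. The inequalities $\sum_i\ell_i\le B$ and $\ell_i\ge z_i-C/j$ for $i\ge j$ remain valid because they hold for every outcome. The inequalities $\ell_i\ge\ell_j$ for $i<j$ hold by the adversary's choice. Together they imply both $z_j\le(C+B)/j$ and~\eqref{eq:memory}, and the rest of the proof is unchanged.
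\end{proof}

For $x=1$ the bound is again $1/\ln2$. For $x=2$ it is $\log_3(2e)=1.5411\ldots$, and for $x=1.85$ it is $(1+\ln1.85)/\ln2.85>1.5422$.

\begin{corollary}
Every online algorithm, deterministic or randomized against an oblivious adversary, has competitive ratio greater than $1.5422$. In particular, $\LQD$ is not $1.5$-competitive under any online tie-breaking rule.
\end{corollary}

\section{Conclusion}\label{sec:concl}

Killing queues at the times $C/j$ reduces the general lower bound for the shared memory switch to two short estimates. For unrestricted $N$ and $B$, this family of instances gives:
\begin{itemize}
\item a proof of the $\sqrt2$ theorem of~\cite{BDGN19}, with the constant $1/\ln2$, that needs no normal form, no exchange argument, and no analysis of $\LQD$;
\item a lower bound of $1.5422$ for all online algorithms, which exceeds the computer-assisted bounds for $\LQD$ in~\cite{BDGN19,DN26}.
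\end{itemize}
The price is slow convergence: the estimate in Section~\ref{sec:simple} passes $\sqrt2$ only for $N$ of order $10^{22}$. With the upper bound of~\cite{AEMV24}, the ratio of $\LQD$ and the best possible online ratio both lie between $1.5422$ and $1.6748$. Their exact values remain open.

\end{document}
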